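# The Capacity of the Gaussian Cooperative K-user Multiple Access Channel to within a Constant Gap without Forwarding Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two cooperating users can come within a constant gap of the capacity region of the Gaussian Multiple Access Channel (MAC) by relaying only data that they have decoded. For $K$ users, the known constant-gap schemes relay quantized noise. We show that this can be avoided. We assume single-antenna nodes, independent noises, and arbitrary constant gains known to all nodes. For both Full-Duplex (FD) and Half-Duplex (HD) users we prove the following. (a) Codes in which every transmitted signal is, with high probability, a deterministic function of the messages achieve capacity to within $O(K\log K)$ bits per user. (b) If the inter-user links form no cycle, a time-invariant code of this kind has a decoding delay of $K-1$ blocks and a gap of $O(K^2\log K)$. For other channels the same holds after a rate-dependent set of links is deleted. (c) On some channels, codes that forward no noise must lose $\Omega(K)$ bits. The method also shows that the computation capacity of Niesen and Whiting is within a constant of the MIMO bound for every channel matrix.

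## I. Introduction

### A. The General Memoryless K-User Cooperative MAC

A cooperative $K$-user MAC (CoopKMAC) consists of users $1,\dots,K$ and a destination, node $0$. User $j$ holds a uniform message $W_j$ of rate $R_j$, and the messages are independent. Each channel input of user $j$ is a function of $W_j$ and of that user's past channel outputs. After $n$ channel uses the destination estimates all the messages. The capacity region $\mathcal C$ is the closure of the set of rate vectors attainable with vanishing error probability.

We call a sequence of codes *noise-free* if there are deterministic maps $\xi_j$, depending on $n$, such that
$$\mathbb P\big[X_j^n=\xi_j(W_1,\dots,W_K)\text{ for every user }j\big]\to1 .$$
In other words, whatever a user relays, it has first removed the noise from it. This is the defining property of compute-and-forward in the general sense of [13], and decode-forward is a special case. Let $\mathcal C^{\rm(nf)}\subseteq\mathcal C$ be the closure of the set of rates attainable with noise-free codes.

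Tuninetti [1] approximated the capacity of the two-user Gaussian channel. The FD scheme in that paper is noise-free, uses cooperation in one direction only, and needs no backward decoding. We ask whether a scheme with these properties exists for any number of users. The main issue is whether $\mathcal C^{\rm(nf)}$ stays within a constant gap of $\mathcal C$.

### B. The Gaussian CoopKMAC

The FD channel is
$$Y_j=\sum_{i=1}^K h_{ji}X_i+Z_j,\qquad j\in[0:K]. \tag{1}$$
The gains are complex, constant and known to all nodes, with $h_{jj}=0$. The inputs have average power at most $1$. The noises are $\mathcal{CN}(0,1)$, independent across nodes and time.

In the HD channel [1], [4], the input of user $i$ also includes a state $\sigma_i\in\{0,1\}$, where $1$ means transmit. The gain $h_{ji}$ is replaced by $(1-\sigma_j)h_{ji}\sigma_i$, with $\sigma_0=0$.

A channel is *unilateral* if the directed graph of its nonzero inter-user gains has no cycle.

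### C. Capacity to within a Constant Gap

Logarithms are in base $2$. We write $R(S)=\sum_{j\in S}R_j$, and $(R-\mathsf b)^+$ for the vector with entries $\max\{R_j-\mathsf b,0\}$. A class of codes achieves capacity to within $\mathsf b$ bits if it achieves $(R-\mathsf b)^+$ for every $R\in\mathcal C$. The gap is *constant* if it depends only on $K$.

### D. Past Work

The decode-forward region for two users is due to Willems et al. [2]. The gaps in [1] are 2 bits for FD and 4.82 bits for HD. For general networks, constant gaps are attained by quantize-map-forward and noisy network coding [5]–[8]. These schemes forward noise. Yassaee and Aref [7] showed that sliding-window decoding suffices for them. Chern, Farnia and Özgür [9] showed that each rate point of an FD multiple access network is approximately achievable on an acyclic subnetwork, again by forwarding noise.

Noise-free constant-gap schemes are known when there is a *single source*. Anand and Kumar [10] prune the source's codebook until every relay can remove its noise. In distributed decode-forward [11], the source precodes the signals of all relays. Both methods rely on one node knowing all the data. With independent sources, the surviving message tuples must form a product set, which such pruning does not guarantee.

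Lattice compute-and-forward [12] does handle several sources. It leads to capacity approximations for networks without broadcast [15] and for layered networks with time-varying gains [14]. For constant gains it pays a penalty because the gains are not integers. On a single real $K\times K$ hop with power $P$, Niesen and Whiting [13] showed that it attains at most two degrees of freedom for almost every channel matrix. Their alignment scheme attains $K$ degrees of freedom for almost every matrix, with a gap to the MIMO bound of order $(\log P)^{K^2/(1+K^2)}$ and a matrix-dependent coefficient. We know of no earlier noise-free scheme with a constant gap for several sources and all gains, even on one hop.

Our proofs borrow several ideas:

- the distinguishability argument of [5], with linear relay maps as in [8];
- pruning, from [10];
- the staggering of blocks, from [7];
- the pigeonhole bound on the size of a Bohr set [16, Ch. 4];
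- the averaging construction of lattices [17].

The new step is to prune each user's codebook separately, in such a way that the whole network acts additively on the surviving messages.

### E. Paper Organization

Section II states the results. Sections III and IV treat FD and HD. Section V proves the lower bound on the gap, Section VI treats the computation capacity, and Section VII concludes.

## II. Main Contributions

Let
$$\mathsf b_K:=(4K+2)\log(4K)+13K+11 .$$

In a *streaming code*, each user receives a new packet in every block of $N$ channel uses. Its codeword in block $t$ is a fixed function of that packet and of what it decoded in block $t-1$. The code has delay $D$ if the destination outputs the packets of block $t$ by the end of block $t+D$. Over any fixed number of blocks, the error probability must vanish as $N\to\infty$.

**Theorem 1** (proved in Section III): Consider any FD channel (1) and any $R\in\mathcal C$.

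- (i) $(R-\mathsf b_K)^+\in\mathcal C^{\rm(nf)}$. The transmitted signals are superpositions, $\xi_j(W_1,\dots,W_K)=\sum_k\xi_{jk}(W_k)$. If only $K_0\ge1$ entries of $R$ are positive, $\log(4K)$ can be replaced by $\log(4K_0)$ in $\mathsf b_K$.
- (ii) If the channel is unilateral, $(R-2K\mathsf b_K)^+$ is achieved by a noise-free streaming code with delay $K-1$. Otherwise, the same is true on a unilateral channel obtained by setting some inter-user gains to zero. The choice of these gains depends on $R$. ∎

**Theorem 2** (proved in Section IV): Both parts of Theorem 1 hold for every HD channel, with the same gaps. The codes use a deterministic listen/transmit schedule that repeats in every block. ∎

**Theorem 3** (proved in Section V): For both FD and HD, if noise-free codes achieve capacity to within $\mathsf b$ bits on all $K$-user channels, then $\mathsf b\ge2\lfloor (K-1)/5\rfloor$. This already holds for rate vectors with one positive entry. ∎

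The worst-case cost of not forwarding noise therefore lies between $\Omega(K)$ and $O(K\log K)$ bits per user. It is $\Theta(K)$ when the number of users with data is bounded.

The last result concerns the model of [13]. There are $K$ transmitters of power $P$ and $K$ separate receivers, connected by a real matrix $\mathbf H$ with unit-variance noise. Each receiver must decode a deterministic function of the messages, and these functions together must determine the messages. The largest sum rate is the *computation capacity* $C(\mathbf H,P)$.

**Theorem 4** (proved in Section VI): For every $\mathbf H\in\mathbb R^{K\times K}$ and every $P>0$,
$$-\tfrac K2\,\mathsf b_K\ \le\ C(\mathbf H,P)-\tfrac12\log\det(\mathbf I+P\mathbf H\mathbf H^{T})\ \le\ \tfrac K2 .\qquad ∎$$

These are existence results. The constants are not optimized, and for $K=2$ they are much larger than those of [1]. Every node removes its noise with a point-to-point lattice decoder, but the destination then inverts a deterministic map that involves all the users. We make no claim about complexity.

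## III. The Full-Duplex Case

Group the channel uses into blocks of length $N$, so that in block $t$
$$Y_j[t]=\sum_i\mathbf G_{ji}X_i[t]+Z_j[t]\in\mathbb C^N,\qquad \mathbf G_{ji}=h_{ji}\mathbf I_N .$$
For disjoint sets $A$ of transmitters and $E$ of receivers, let $\mathbf G_{E,A}$ be the corresponding block submatrix. Define
$$\rho(A,E):=\tfrac1N\log\det(\mathbf I+\mathbf G_{E,A}^*\mathbf G_{E,A}),\qquad f(S):=\rho(S,S^c),$$
where $S^c=[0:K]\setminus S$, and $\rho=0$ if either set is empty. The function $\rho$ is subadditive in $A$ and nondecreasing in $E$. The achievability proofs use only that $\mathbf G$ is the same in every block and that $\rho$ does not depend on $N$.

### A. Cut-set Upper Bound

For any matrix $\mathbf H$ and any $\Sigma\succeq0$,
$$\begin{aligned}\det(\mathbf I+\mathbf H\Sigma\mathbf H^*)&\le\det(\mathbf I+\mathbf H(\mathbf I+\Sigma)\mathbf H^*)\\&=\det(\mathbf I+\Sigma)\det\big((\mathbf I+\Sigma)^{-1}+\mathbf H^*\mathbf H\big)\\&\le\det(\mathbf I+\mathbf H^*\mathbf H)\prod_i(1+\Sigma_{ii}).\end{aligned}\tag{2}$$
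The cut-set bound [3] therefore gives $R(S)\le f(S)+|S|$ for $R\in\mathcal C$. We use only the following weaker form, which will also hold for HD:
$$R(S)\le f(S)+3K\qquad\text{for all }S\subseteq[1:K].\tag{3}$$

### B. Two Lemmas

Identify $\mathbb C^N$ with $\mathbb R^{2N}$ and let $Q:=[-\frac12,\frac12)^{2N}$. Every $z\in\mathbb R^{2N}$ has a unique decomposition $z=\lfloor z\rceil+\{z\}$ with $\lfloor z\rceil\in\mathbb Z^{2N}$ and $\{z\}\in Q$. Points of $Q$ have squared norm at most $N/2$, so they satisfy the power constraint.

**Lemma 1.** For $N\ge5$ there is a subgroup $\Lambda\subseteq\mathbb Z^{2N}$ of index at most $2^{7N}$ whose nonzero points have norm greater than $3\sqrt N$.

*Proof.* The number $\nu$ of integer points of norm at most $3\sqrt N$ satisfies
$$3\sqrt N<\nu\le\sum_{u\in\mathbb Z^{2N}}e^{N-\|u\|^2/9}\le\big(e(1+3\sqrt\pi)^2\big)^N\le109^N .$$
Take a prime $q$ with $\nu<q\le2\nu\le2^{7N}$. Each nonzero point counted by $\nu$ is nonzero modulo $q$, so a uniformly random linear form modulo $q$ vanishes on it with probability $1/q$. Some form therefore vanishes on none of them. Let $\Lambda$ be its kernel. ∎

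The second lemma counts the rounded outputs that can occur when some transmitters are random and others are arbitrary.

**Lemma 2.** Let $F,A$ be sets of transmitters and $E$ a set of receivers, pairwise disjoint, with $m$ nodes in total. Let $E_0\subseteq E$. For $x_A\in Q^A$, let $\mathcal U(x_A)$ be the set of vectors
$$u=\lfloor\mathbf G_{E,F}x_F+\mathbf G_{E,A}x_A\rceil,\qquad x_F\in Q^F,$$
that vanish on $E_0$. If $x_A$ is uniform on $Q^A$, then
$$\mathbb E|\mathcal U(x_A)|\le2^{N[\rho(F,E)-\rho(F\cup A,E_0)+3m]}.\tag{4}$$
In particular, with $F=\emptyset$ and $E_0=E$,
$$\mathbb P\big[\lfloor\mathbf G_{E,A}x_A\rceil=0\big]\le2^{-N[\rho(A,E)-3m]}.\tag{5}$$

*Proof.* Put
$$\psi:=\|x_F\|^2+\|x_A\|^2+\|\mathbf G_{E,F}x_F+\mathbf G_{E,A}x_A-u\|^2 .$$
If $x_A\in Q^A$ and $u\in\mathcal U(x_A)$, then $\min_{x_F}\psi\le Nm/2$. Completing the square gives
$$\int e^{-\pi\psi}\,dx_F=2^{-N\rho(F,E)}e^{-\pi\min_{x_F}\psi},$$
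where the integral and the minimum are over the whole space. Hence
$$\mathbf 1[x_A\in Q^A,\ u\in\mathcal U(x_A)]\le e^{\pi Nm/2}\,2^{N\rho(F,E)}\int e^{-\pi\psi}\,dx_F .$$

Sum over the integer vectors $u$ that vanish on $E_0$. By Poisson summation, each real coordinate in $E\setminus E_0$ contributes a factor
$$\sum_{k\in\mathbb Z}e^{-\pi(s-k)^2}=\sum_{k\in\mathbb Z}e^{-\pi k^2}\cos(2\pi ks)<1.1 .$$
Now integrate over $x_A$, recalling that $Q$ has volume one. The remaining Gaussian integral over $(x_F,x_A)$ equals $2^{-N\rho(F\cup A,E_0)}$. Since $1.1^2e^{\pi/2}<8$, (4) follows. ∎

### C. Achievability

Fix $R$ satisfying (3) and a number of blocks $B>K$. Set
$$r_j:=(R_j-6K-4)^+,\qquad M_j:=\lceil2^{N(B-K)r_j}\rceil .$$
By (3),
$$r(S)\le f(S)-3K-4\qquad\text{whenever }r(S)>0.\tag{6}$$

*Step 1: a noiseless system.* User $j$ holds an integer $d_j$ and real matrices $\Theta_j[1],\dots,\Theta_j[B]$. For $t\in[1:B]$ define recursively
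$$\begin{aligned}x_j[t]&=\big\{\Theta_j[t]\,(d_j,u_j[1],\dots,u_j[t-1])\big\},&&j\in[1:K],\\u_j[t]&=\Big\lfloor\sum_i\mathbf G_{ji}x_i[t]\Big\rceil,\quad e_j[t]=\Big\{\sum_i\mathbf G_{ji}x_i[t]\Big\},&&j\in[0:K].\end{aligned}\tag{7}$$
Here $\Theta_j[t]$ multiplies the column obtained by stacking its arguments. We call $(d,x,u,e)$ the *run* of $d=(d_1,\dots,d_K)$.

The map from $d$ to its run is not linear, but it has the following property.

> **Additivity.** If an integer combination of runs has all real coordinates of $x$ and $e$ in $(-\frac12,\frac12)$, then it is a run.

To see this, note that (7) is equivalent to four conditions:

1. The vectors $u_j[t]$ are integer.
2. The vectors $x_j[t]-\Theta_j[t](d_j,u_j[1],\dots,u_j[t-1])$ are integer.
3. $\sum_i\mathbf G_{ji}x_i[t]=u_j[t]+e_j[t]$.
4. All $x_j[t]$ and $e_j[t]$ lie in $Q$.

Integer combinations preserve the first three conditions, and the fourth holds by hypothesis.

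*Step 2: choice of the matrices.* We show that for large $N$ the matrices can be chosen so that
$$d\ne0,\quad|d_j|<M_j\text{ for all }j\quad\Longrightarrow\quad(u_0[1],\dots,u_0[B])\ne0.\tag{8}$$
Draw all entries independently and uniformly from $[0,1)$. Then $\{\Theta_j[t]v\}$ is uniform on $Q$ for every nonzero integer vector $v$.

Fix $d$ as in (8), with support $S$. Since $M_j>1$ on $S$, we have $r(S)>0$. Let $S_t$ be the set of users for which $(d_j,u_j[1],\dots,u_j[t-1])\neq0$. Thus $S=S_1\subseteq S_2\subseteq\cdots$. Call block $t$ *idle* if $u_j[t]=0$ for all $j\in S_t^c$.

Condition on the matrices of the blocks before $t$. This determines $S_t$. The inputs $x_j[t]$ are then independent and uniform for $j\in S_t$, and zero for the other users. By (5) and (6), block $t$ is idle with conditional probability at most
$$2^{-N[f(S_t)-3K-3]}\le2^{-N[r(S)+1]} .$$

If $u_0$ vanishes in every block, then each block that is not idle enlarges $S_t$. At least $B-K$ blocks must therefore be idle. This has probability at most $\binom BK2^{-N(B-K)[r(S)+1]}$.

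There are at most $2^K2^{N(B-K)r(S)}$ vectors $d$ with support $S$. So (8) fails with probability at most $4^K\binom BK2^{-N(B-K)}$, which is less than one for large $N$. Fix matrices that satisfy (8).

*Step 3: the codebooks.* Consider one user $k$. For $a\in[1:M_k]$, take the run in which $d_k=a$ and all other data are zero. Cut $[-\frac12,\frac12)$ into $4K$ equal half-open intervals. Assign to $a$ a color that records

- the interval containing each real coordinate of $x$ and $e$, and
- the coset of $\Lambda$ containing each $u_j[t]$.

There are $(4K+2)NB$ coordinates and $(K+1)B$ cosets to record. The number of colors is thus at most $2^{NB\kappa}$, where
$$\kappa=(4K+2)\log(4K)+7(K+1).$$
Take a largest color class and subtract one of its elements from all of them. Call the resulting set of integers $\mathcal D_k$. It is nonempty and has at least $M_k2^{-NB\kappa}$ elements.

By additivity, the run of an element of $\mathcal D_k$, with all other data zero, is the difference of two runs of the same color. In that run, all coordinates of $x$ and $e$ are smaller than $1/(4K)$ in absolute value, and all $u_j[t]$ lie in $\Lambda$.

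Now take any $d\in\mathcal D_1\times\dots\times\mathcal D_K$. By additivity again, its run is the sum of the $K$ single-user runs. Therefore
$$\|x_j[t]\|_\infty<\tfrac14,\qquad\|e_j[t]\|_\infty<\tfrac14,\qquad u_j[t]\in\Lambda,\tag{9}$$
where $\|\cdot\|_\infty$ is taken over real coordinates.

If $d'$ is another point of the product set, (9) and additivity show that the difference of the two runs is the run of $d-d'$. By (8), the map $d\mapsto(u_0[1],\dots,u_0[B])$ is injective on the product set.

*Step 4: operation on the Gaussian channel.* User $j$ identifies its message with an element $d_j\in\mathcal D_j$. After block $t$, every node finds the point $\hat u_j[t]\in\Lambda$ nearest to $Y_j[t]$. The users transmit according to the first line of (7), with $\hat u_j$ in place of $u_j$. The inputs always lie in $Q$, so the power constraint holds even after a decoding error.

If no error has occurred before block $t$, then
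$$Y_j[t]=u_j[t]+e_j[t]+Z_j[t],\qquad\|e_j[t]\|<0.36\sqrt N .$$
By Lemma 1, $\hat u_j[t]=u_j[t]$ whenever $\|Z_j[t]\|\le1.1\sqrt N$. This holds for all nodes and all $B$ blocks with probability tending to one.

On that event, the transmitted signals are exactly those of the run of $d$, and the destination recovers $d$. The code is therefore noise-free and has the stated superposition form. User $k$ has rate at least $(1-K/B)r_k-\kappa$. Letting $N\to\infty$ and then $B\to\infty$ gives the gap $6K+4+\kappa=\mathsf b_K$.

If only $K_0$ rates are positive, at most $K_0$ nonzero runs are added in Step 3, so $4K_0$ intervals suffice. This proves Theorem 1(i).

### D. Achievability with Unilateral Cooperation and Bounded Delay

Again fix $R$ satisfying (3). Now set
$$c:=6K+7,\qquad r_j:=(R_j-(c+3)K)^+,\qquad w_j:=r_j+c,\qquad M_j:=\lceil2^{Nr_j}\rceil .$$

*Step 1: silencing poorly connected users.* Let $T\subseteq[1:K]$ minimize $f(T)-c|T|$. Comparison with the empty set gives $f(T)\le c|T|$, so $r_j=0$ on $T$ by (3). The users in $T$ stay silent.

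For $S$ disjoint from $T$, the cut value in the remaining network satisfies
$$f'(S):=\rho(S,(S\cup T)^c)\ge f(S\cup T)-f(T).$$
The choice of $T$ gives $f'(S)\ge c|S|$, and (3) gives $f'(S)\ge R(S)-3K-c|T|$. Use the first bound if $r(S)=0$. Otherwise use the second, together with $|S|+|T|\le K$. In both cases
$$w(S)\le f'(S).\tag{10}$$
From now on we remove $T$ from the network and write $f$ for $f'$.

*Step 2: levels.* Give each user an integer level $p_j\ge0$, and let $p_0=-1$. Define
$$\Phi(p):=\sum_{\ell\ge0}\rho\big(\{i:p_i>\ell\},\{j:p_j<\ell\}\big)-\sum_{j\neq0}w_jp_j .$$
Suppose that no user has level $\ell\ge0$ and that $S=\{i:p_i>\ell\}$ is nonempty. Lowering the levels in $S$ by one deletes the $\ell$-th term of the first sum, which equals $f(S)$, and renumbers the later terms. So $\Phi$ changes by $w(S)-f(S)$, which is at most zero by (10).

Repeating this operation shows that $\Phi$ has a global minimizer with all levels at most $K-1$. Fix such a minimizer $p$, and let $L_\ell=\{j:p_j=\ell\}$.

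If the channel is not unilateral, set to zero every inter-user gain except those from a user to a user of strictly lower level. In either case the channel is now unilateral, and the gains from higher to lower levels are unchanged. Step 3 involves only those gains.

*Step 3: choice of the matrices.* Let the data be integers $d_j[t]$. Replace the first line of (7) by the time-invariant rule
$$x_j[t]=\{\Theta_j\,(d_j[t],u_j[t-1])\},$$
with all variables zero for $t\le0$. Additivity holds as before.

Define *generation* $g$ to consist of $u_0[g]$ and the vectors
$$v_j:=(d_j[g-p_j],\,u_j[g-p_j-1]),\qquad j\ne0 .$$
We show that for large $N$ the matrices $\Theta_j$ can be chosen with the following property.

> **(P)** In any run with $|d_j[t]|<M_j$ for all $j$ and $t$, if all generations before $g$ vanish and $u_0[g]=0$, then generation $g$ vanishes.

Suppose that a run violates (P), and let $S=\{j:v_j\ne0\}$. For $\ell\in[0:K]$ consider block $g-\ell$. The transmitters behave as follows.

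- The users in $F_\ell:=\{i:p_i>\ell\}$ send some points of $Q$.
- The users in $A_\ell:=S\cap L_\ell$ send $\{\Theta_jv_j\}$.
- All other users send zero, because they have $v_j=0$ or are sending an earlier generation.

Among the receivers $E_\ell:=\{j:p_j<\ell\}$, those of level $\ell-1$ are receiving generation $g$. The others are receiving earlier generations. So the rounded output vanishes on $E_{0,\ell}:=E_\ell\setminus(S\cap L_{\ell-1})$.

Let $\mathcal U_\ell$ be the set of Lemma 2 for $(F_\ell,A_\ell,E_\ell,E_{0,\ell})$. Let $u^{(\ell)}$ be the vector on $E_\ell$ that equals the second component of $v_j$ for $j\in S\cap L_{\ell-1}$, and is zero elsewhere. We have shown that
$$u^{(\ell)}\in\mathcal U_\ell\big((\{\Theta_jv_j\})_{j\in A_\ell}\big)\qquad\text{for every }\ell\in[0:K].\tag{11}$$
Condition (11) depends only on $S$, the vectors $v_j$ and the matrices. It suffices to find matrices for which, for every nonempty $S$, no family of nonzero integer vectors $(v_j)_{j\in S}$ with data components in the allowed range satisfies it.

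Draw the matrices at random as in Section III-C. For a fixed family, the events in (11) involve disjoint sets of matrices, so they are independent. The argument of $\mathcal U_\ell$ is uniform whatever the family is. Summing over families, the expected number that satisfy (11) is at most
$$\prod_{j\in S}(2M_j-1)\prod_{\ell=0}^K\mathbb E|\mathcal U_\ell| .\tag{12}$$

Let $p'$ be obtained from $p$ by raising the levels in $S$ by one. Then
$$F_\ell\cup A_\ell=\{i:p_i'>\ell\},\qquad E_{0,\ell}=\{j:p_j'<\ell\}.$$
By the minimality of $p$,
$$\sum_{\ell}\big[\rho(F_\ell,E_\ell)-\rho(F_\ell\cup A_\ell,E_{0,\ell})\big]=\Phi(p)-\Phi(p')-w(S)\le-w(S).$$

If $S$ meets neither $L_\ell$ nor $L_{\ell-1}$, then the $\ell$-th bracket is zero and $|\mathcal U_\ell|\le1$. There are at most $2|S|$ other values of $\ell$, and to these we apply (4) with $m\le K+1$. Since $2M_j-1\le3\cdot2^{Nr_j}$, the quantity (12) is at most
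$$3^{|S|}\,2^{N[r(S)-w(S)+6(K+1)|S|]}=(3\cdot2^{-N})^{|S|}.$$
The sum over nonempty $S$ is less than one for large $N$. This proves (P).

*Step 4: codebooks and decoding.* The *response* to an integer $a$ at user $k$ is the run with $d_k[1]=a$ and all other data zero. In a response, $x_j[t]\ne0$ requires a directed path with $t$ users from $k$ to $j$. The channel is unilateral, so every response vanishes after block $K$.

Color the integers in $[1:M_k]$ by their responses, as in Section III-C, but with $4K^2$ intervals. This gives a packet alphabet $\mathcal D_k$ of rate at least
$$r_k-K\big[(4K+2)\log(4K^2)+7(K+1)\big]\ \ge\ R_k-2K\mathsf b_K .$$
The responses to its elements have all $u_j[t]$ in $\Lambda$, and all coordinates of $x$ and $e$ smaller than $1/(4K^2)$ in absolute value.

Let each user $k$ take a packet from $\mathcal D_k$ in every block. At most $K^2$ shifted responses are nonzero in any one block. Their sum is therefore the run of the packet stream, and it satisfies (9). The lattice decoders remove the noise exactly as in Section III-C.

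Finally, suppose that two packet streams give the same $u_0[1],\dots,u_0[g]$. By (9), the difference of their runs is a run. By (P) and induction, its generations up to $g$ vanish. Hence the two streams have the same $d_j[t]$ for all $t\le g-p_j$. Since $p_j\le K-1$, the destination knows the packets of block $t$ at the end of block $t+K-1$.

This completes the proof of Theorem 1.

## IV. The Half-Duplex Case

### A. Cut-set Upper Bound

For a state vector $\sigma\in\{0,1\}^K$, let $f_\sigma$ be the cut function of the gains $(1-\sigma_j)h_{ji}\sigma_i$. If $R\in\mathcal C$, the cut-set bound [3], [4] provides one input distribution, with state probabilities $\lambda_\sigma$, such that for every $S$
$$\begin{aligned}R(S)&\le I(X_S,\sigma_S;Y_{S^c}\mid X_{S^c},\sigma_{S^c})\\&\le|S|+I(X_S;Y_{S^c}\mid X_{S^c},\sigma)\\&\le|S|+\sum_\sigma\lambda_\sigma\Big[f_\sigma(S)+\sum_{i\in S}\log\big(1+\mathbb E[|X_i|^2\mid\sigma]\big)\Big]\\&\le\sum_\sigma\lambda_\sigma f_\sigma(S)+2|S| .\end{aligned}$$
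The second line uses $H(\sigma_S)\le|S|$. The third uses the Gaussian entropy bound and (2). The last uses Jensen's inequality and the power constraint.

Replacing $\lambda$ by a sufficiently close rational distribution, we obtain
$$R(S)\le\sum_\sigma\lambda_\sigma f_\sigma(S)+3K\qquad\text{for all }S.\tag{13}$$

### B. Achievability

Take $N$ such that every $\lambda_\sigma N$ is an integer. In each block, use state $\sigma$ in a fixed set of $\lambda_\sigma N$ positions. The block channel then has the form of Section III, where $\mathbf G_{ji}$ is diagonal with entries $(1-\sigma_j)h_{ji}\sigma_i$.

Its function $\rho$ does not depend on $N$, and its cut function is $f=\sum_\sigma\lambda_\sigma f_\sigma$. Thus (13) is exactly (3), and Sections III-C and III-D apply unchanged. This proves Theorem 2.

## V. A Lower Bound on the Gap

We use parallel copies of a symmetric diamond network. In such a network decode-forward is limited by a single first-hop link [18]. We show that the same limit applies to every noise-free code.

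Let $m=\lfloor(K-1)/5\rfloor$, and assume $m\ge1$. The users consist of a source $s$, of $m$ *heads*, and of four *relays* for each head. Any remaining users are isolated. The nonzero gains are

- $\Gamma$ from the source to each head,
- $\sqrt P$ from each head to its four relays, and
- $\Gamma$ from each relay to the destination.

### A. Achievability with Unrestricted Codes

Use three phases, all of which respect the HD constraint.

1. The source broadcasts its message to the heads.
2. The heads simultaneously send disjoint parts of the message. Each relay applies a fixed finite quantizer to its outputs.
3. The relays take turns sending the quantizer outputs to the destination.

As $\Gamma\to\infty$, the first and third phases take a vanishing fraction of the time. As the quantizer is refined, the mutual information of each group tends to $\log(1+4P)$. So for large $\Gamma$ the source attains a rate arbitrarily close to $m\log(1+4P)$.

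### B. Upper Bound for Noise-free Codes

Take any reliable noise-free sequence of codes. Give an observer all messages except $W_s$, the destination's noise, and one sequence for each head,
$$\tilde Y_i^n=\sqrt P\,\tilde X_i^n+\tilde Z_i^n,\qquad i\in[1:m].$$
Here $\tilde X_i$ is the signal radiated by head $i$, which is zero when an HD head listens. The noise $\tilde Z_i$ is a fresh $\mathcal{CN}(0,1)$ sequence.

The observer runs a copy of each of the four relay encoders of group $i$ on the same sequence $\tilde Y_i^n$. In HD, it feeds a copy fresh noise at the times when that copy transmits. The relays do not influence the heads, so each copy has the same joint law with the messages as the true relay.

Because the code is noise-free, the copy of relay $j$ and the true relay $j$ both produce $\xi_j(W_1,\dots,W_K)$ with probability tending to one. By the union bound, the observer reconstructs the destination's output, and hence $W_s$, with probability tending to one. Fano's inequality gives
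$$nR_s-o(n)\le\sum_{i=1}^mI(\tilde X_i^n;\tilde Y_i^n)\le nm\log(1+P).$$

Any gap valid for all channels is therefore at least $m\log\frac{1+4P}{1+P}$. Letting $P\to\infty$ gives $2m$ and proves Theorem 3.

## VI. The Computation Capacity

The MIMO bound [13, eq. (7)] states that $C(\mathbf H,P)$ is at most the maximum of $\frac12\log\det(\mathbf I+P\mathbf H\Sigma\mathbf H^T)$ over $\Sigma\succeq0$ with trace at most $K$. Together with (2), it gives the upper bound in Theorem 4.

For the lower bound, pair the real channel uses and normalize. This gives a complex hop with gains $\sqrt P\,\mathbf H$, unit power and $\mathcal{CN}(0,1)$ noise. Let $E$ be the set of all $K$ receivers, and set
$$R_k:=\rho([1:k],E)-\rho([1:k-1],E).$$
This is a corner point of the MAC with a $K$-antenna receiver. Hence $R(S)\le\rho(S,E)$ for all $S$, and $\sum_kR_k=\log\det(\mathbf I+P\mathbf H\mathbf H^T)$.

Put $r_k:=(R_k-6K-1)^+$ and $M_k:=\lceil2^{Nr_k}\rceil$. Use a single block of (7), so that $x_k=\{\Theta_kd_k\}$ with random $\Theta_k$. Consider a nonzero $d$ with $|d_k|<M_k$ and support $S$. By (5) with $m\le2K$, all $K$ rounded outputs vanish with probability at most $2^{-N[r(S)+1]}$. The union bound over all such $d$ is at most $4^K2^{-N}$. So for large $N$ we can fix the $\Theta_k$ so that this never happens.

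Now apply Steps 3 and 4 of Section III-C. Each receiver $j$ reliably decodes a point $u_j\in\Lambda$ that is a deterministic function of the messages. The tuple $(u_j)_{j\in E}$ determines the messages.

The colors record $K$ inputs, $K$ residuals and $K$ cosets. Each user therefore loses at most
$$6K+1+4K\log(4K)+7K\le\mathsf b_K$$
bits per complex channel use. Summing over the users and dividing by two proves Theorem 4.

## VII. Conclusions

With constant, globally known gains and independent noises, any number of FD or HD users can reach the capacity region of the Gaussian cooperative MAC to within a constant gap while relaying only decoded functions of the messages. On unilateral channels they can also do so with a time-invariant code and a delay of $K-1$ blocks, at the cost of a larger constant.

Two questions remain open. The first is whether the factor $\log K$ between Theorems 1 and 3 can be removed. The second is whether a noise-free code can have a constant gap and bounded delay on channels with cycles, without deleting any link.
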